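\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\rk}{\mathrm{rk}_\tau}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}

\title{Kruskal-Type Conditions Rule Out Degeneracy,\\ with Applications in Tensor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor regression represents a coefficient array as a sum of $R$ outer products, and rank conditions such as Kruskal's certify that the sum is unique. Uniqueness alone does not make the components estimable: a good fit may consist of huge terms that nearly cancel, and the likelihood may have no maximizer. We prove that Kruskal's condition excludes this degeneracy, as does the weaker three-way condition of Lovitz and Petrov. Every sum of $R$ outer products near the true array, however large its terms are allowed to be, is close to it term by term. In particular, the Lovitz--Petrov theorem for three-way arrays holds for border rank. The proof rests on a splitting inequality whose constant does not depend on the sizes of the terms. Under Kruskal's condition the stability constant is polynomial in $R$. It follows that the unconstrained maximum likelihood estimate exists and recovers the components from a sample of size linear in the side lengths of the image. Neither rank inequality can be weakened by one, even among arrays with a unique decomposition.
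\end{abstract}

\section{Introduction}

A brain image has millions of voxels, while an imaging study has hundreds of subjects. Zhou, Li and Zhu (2013) bridged this gap with a generalized linear model whose coefficient array has a rank-$R$ CANDECOMP/PARAFAC (CP) decomposition. Each outer product can be read as a spatial pattern associated with the outcome, so the components matter as well as their sum. Their theory proceeds in two steps. A checkable criterion, such as that of Kruskal (1977) and Sidiropoulos and Bro (2000), shows that the decomposition is unique. Identifiability then serves as the hypothesis for consistency of the maximum likelihood estimate (MLE), with a compact parameter space in the normal and Poisson models and without one in the binary model.

Without compactness, the second step needs more than uniqueness. The arrays of rank at most $R$ do not form a closed set (de Silva and Lim, 2008). A sequence of fits can converge while some of its components tend to infinity. This is called \emph{degeneracy} (Kruskal, Harshman and Lundy, 1989), and it occurs in tensor regression (Zhou, Wong and He, 2020). A uniqueness theorem compares the true decomposition with other exact decompositions, and it is silent about such sequences. The question is whether the rank conditions that practitioners check also control them.

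Earlier answers fall into three groups. The first restricts the competing fit. Bhaskara, Charikar and Vijayaraghavan (2014) proved a robust form of Kruskal's theorem for competitors whose factors obey a given norm bound. Their tolerance tends to zero as that bound grows, so degeneracy is excluded by assumption. The second strengthens the condition on the truth. Evert and De Lathauwer (2022) gave explicit neighborhoods free of degeneracy for three-way arrays with two factor matrices of full column rank. The third is algebraic. Blomenhofer and Lovitz (2026) showed that an array satisfying Kruskal's condition has border rank $R$, that is, it is not a limit of arrays of lower rank. Meanwhile, Lovitz and Petrov (2023) have replaced Kruskal's condition by a weaker one, through a splitting theorem for exact linear relations among outer products, and Sivan (2026) has given a polynomial-time decomposition algorithm under their condition. We know of no earlier result that excludes degeneracy under that condition.

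This article makes three contributions. First, we prove a splitting inequality for approximate relations among outer products of arbitrary size. It shows that the three-way Lovitz--Petrov condition excludes degeneracy, and it gives a sharp lower bound on the number of terms in any group of diverging components. Second, under Kruskal's condition, in every order, we obtain a Lipschitz bound that is polynomial in $R$, free of the side lengths, and valid for all competitors. This removes the boundedness hypothesis of Bhaskara et al.\ (2014). Third, we deduce existence of the MLE, a rate for each component, and consistency of rank selection, when the side lengths grow with the sample size.

Section 2 sets up the model and shows by example that uniqueness is not enough. Section 3 states the results, and Section 4 discusses their limits. All proofs not given in the text are in the Appendix.

\section{Model}

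\subsection{Preliminaries}

All arrays are real. We write $\circ$ for the outer product, $\odot$ for the Khatri--Rao (columnwise Kronecker) product, and $\|\cdot\|$ for the Euclidean norm of the entries of a vector, matrix or array. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|_\op=\sigma_1$. For a three-way array $T$, the symbol $T(u,v,\cdot)$ denotes the vector obtained by contracting its first two modes with $u$ and $v$; other contractions are written similarly.

Ranks must be made quantitative. For $0<\tau\le1$, let $\rk(A)$ be the number of singular values of $A$ that are at least $\tau$. Appending columns to $A$ cannot decrease it. Following Bhaskara et al.\ (2014), let $k_\tau(A)$ be the largest $k$ such that every submatrix of $k$ columns has $\sigma_k\ge\tau$. For small $\tau$ these are the rank and the $k$-rank of $A$.

\subsection{Tensor Regression Model and Rank Conditions}

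We observe independent copies $(Y_i,X_i)$, $i=1,\dots,n$, of a response $Y$ and an image $X\in\RR^{p_1\times\cdots\times p_D}$, $D\ge3$. The linear predictor is $\langle B_0,X\rangle$; as in the theory of Zhou et al.\ (2013), ordinary covariates are omitted. Up to a constant, the log-likelihood is
\[
\ell(B)=\sum_{i=1}^n\bigl\{Y_i\langle B,X_i\rangle-\psi(\langle B,X_i\rangle)\bigr\},
\]
where $\psi(t)=t^2/2$ in the normal model and $\psi(t)=\log(1+e^t)$ in the binary model. The true array has $R\ge2$ components,
\begin{equation}\label{eq:cp}
B_0=\sum_{r=1}^R T_r,\qquad T_r=\lambda_r\,\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)},\qquad \|\beta_d^{(r)}\|=1,\qquad \tau\le\lambda_r\le1/\tau .
\end{equation}
Let $B_d=[\beta_d^{(1)},\dots,\beta_d^{(R)}]$. For a set $G$ of modes and a set $I$ of components, let $B_{G,I}$ consist of the columns indexed by $I$ in the Khatri--Rao product of the $B_d$, $d\in G$. We consider two conditions.

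\begin{description}
\item[(K)] $\sum_{d=1}^D k_\tau(B_d)\ge 2R+D-1$.
\item[(LP)] For each $I\subseteq\{1,\dots,R\}$ with $|I|\ge2$, the modes can be divided into three nonempty groups $G_1,G_2,G_3$, possibly depending on $I$, such that
\[
\rk(B_{G_1,I})+\rk(B_{G_2,I})+\rk(B_{G_3,I})\ge2|I|+2 .
\]
\end{description}
An array satisfies (K) for some $\tau>0$ exactly when it satisfies the sufficient condition in Proposition 3 of Zhou et al.\ (2013). For $D=3$, the case of anatomical MRI, it satisfies (LP) for some $\tau>0$ exactly when it satisfies the condition of Lovitz and Petrov (2023, Theorem 2). For $D>3$, (LP) is their reshaped condition with three groups. Both conditions allow $R$ to exceed every side length.

\subsection{Motivating Example}

\begin{proposition}\label{prop:example}
There is a $3\times3\times5$ array of rank $R=5$ whose decomposition is unique, whose ranks and $k$-ranks both sum to $2R+1$, and which is a limit of sums of five outer products with two diverging components.
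\end{proposition}

\begin{proof}
Let $B_0=\sum_{r=1}^5M_r\circ e_r$, where $M_r=e_re_r\tr$ for $r\le3$, $M_4=\one\one\tr$, and $M_5=(1,2,3)\tr(-1,2,3)$. The ranks and $k$-ranks of the factor matrices are $3,3,5$. The $M_r$ are linearly independent. Hence the rank is five, and the matrices in any five-term decomposition form a basis of their span.

A matrix $M$ in that span agrees off the diagonal with some $sM_4+tM_5$. If $M$ has rank one, the identity $M_{12}M_{23}M_{31}=M_{13}M_{32}M_{21}$ gives $st(s+6t)=0$. If $s=-6t$, the identity $M_{21}M_{13}=M_{11}M_{23}$ gives $24t^2=0$, so $M$ is diagonal. Otherwise exactly one of $s,t$ vanishes, and the nonzero off-diagonal entries determine the diagonal. Thus $M$ is a multiple of some $M_r$, which proves uniqueness.

With $x=(0,8,9)\tr$ and $y=(0,4,3)\tr$ we have
\[
M_5=6M_4-7M_1-2M_2+3M_3-(e_1y\tr+xe_1\tr).
\]
Replace the last bracket by $\{(e_1+\varepsilon x)(e_1+\varepsilon y)\tr-M_1\}/\varepsilon$. This changes $B_0$ by $O(\varepsilon)$. The new array is a sum of five outer products, two of which have norm of order $1/\varepsilon$.
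\end{proof}

Thus the fitted array can converge to an identifiable truth while the fitted components diverge. We show next that one more unit in the rank inequality makes this impossible.

\section{Theory}

Throughout, $c$ denotes an absolute constant whose value may change from line to line.

\subsection{A Splitting Inequality}

\begin{theorem}[Splitting]\label{thm:split}
Let $N\ge2$ and $Z_s=\omega_s\,a_s\circ b_s\circ c_s$, $s=1,\dots,N$, with unit vectors $a_s,b_s,c_s$ and arbitrary weights $\omega_s\ge0$. Let $A_1,A_2,A_3$ have columns $a_s$, $b_s$ and $c_s$, respectively. If
\[
\rk(A_1)+\rk(A_2)+\rk(A_3)\ge N+2,
\]
then some nonempty proper subset $S\subset\{1,\dots,N\}$ satisfies
\[
\Bigl\|\sum_{s\in S}Z_s\Bigr\|\le (N/\tau)^{cN}\,\Bigl\|\sum_{s=1}^NZ_s\Bigr\| .
\]
\end{theorem}

\noindent\textit{Remark 1:} When the full sum is zero, the conclusion follows from the splitting theorem of Lovitz and Petrov (2023). Their theorem and a compactness argument would compare the subsums with the largest weight. That comparison is useless for degenerate sequences, in which the largest weight tends to infinity. The point of Theorem \ref{thm:split} is that the weights do not enter the constant.

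\medskip
The inequality describes how degeneracy can occur for any three-way array. Call $m\ge2$ sequences of outer products a \emph{diverging group} if their sum converges while the norm of every nonempty proper subsum tends to infinity. Along a subsequence, any convergent sequence of rank-$R$ fits breaks into convergent terms and diverging groups.

\begin{corollary}\label{cor:group}
Suppose a diverging group of $m$ terms converges to a three-way array $H$ whose matricizations have ranks $r_1,r_2,r_3$. Then
\[
m+\mathrm{rank}(H)\ge r_1+r_2+r_3-1 .
\]
Equality is attained for every $m\ge2$.
\end{corollary}

For example, a diverging group needs at least $2k-1$ terms to imitate $k$ components with linearly independent factors. When $m=r_1=r_2=r_3$, the bound reads $\mathrm{rank}(H)\ge2m-1$. This is the bound of Alder and Strassen (1981) for local algebras, obtained here without any algebra structure.

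\subsection{Stable Identifiability}

\begin{theorem}[Stability]\label{thm:stable}
Let $B_0$ be as in \eqref{eq:cp}. Assume either
\begin{enumerate}
\item[(a)] condition (LP), and put $L=(2R/\tau)^{cR^2}$; or
\item[(b)] condition (K), and put $L=(2R/\tau)^{cD}$.
\end{enumerate}
Let $T_1',\dots,T_R'$ be any arrays of rank at most one, and let $\delta=\|\sum_rT_r'-B_0\|$. If $\delta\le1/L$, there is a permutation $\pi$ such that
\[
\max_{r}\|T'_{\pi(r)}-T_r\|\le L\delta .
\]
\end{theorem}

\begin{corollary}[No degeneracy]\label{cor:nodeg}
Under either hypothesis of Theorem \ref{thm:stable}, the following hold.
\begin{enumerate}
\item Every array of rank less than $R$ is at distance at least $\tau/L$ from $B_0$. In particular, $B_0$ has border rank $R$.
\item The arrays of rank at most $R$ within distance $1/L$ of $B_0$ form a compact set. Every array within $1/(2L)$ of $B_0$ has a best approximation of rank at most $R$.
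\item The tangent spaces to the rank-one arrays at $T_1,\dots,T_R$ are linearly independent.
\end{enumerate}
\end{corollary}

\noindent\textit{Remark 2:} For real arrays, part 1 extends the border rank theorem of Blomenhofer and Lovitz (2026) to condition (LP) and quantifies it. Proposition \ref{prop:example} shows that the constant $2R+2$ cannot be lowered in either three-way condition, even if uniqueness is added as a hypothesis. Derksen (2013) showed earlier that uniqueness itself can fail at $2R+1$.

\subsection{Asymptotics}

Let $P=\sum_dp_d$ and $q(R)=(2R)^D+2RP$. We assume that, for some $\kappa\ge1$ and every array $\Delta$ with $\|\Delta\|=1$,
\begin{equation}\label{eq:design}
E\langle X,\Delta\rangle^2\ge1/\kappa,\qquad E\exp(\langle X,\Delta\rangle^2/\kappa^2)\le2,\qquad \|B_0\|\le\kappa .
\end{equation}
The voxels may be dependent. No constraint or penalty is placed on the fitted factors.

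\begin{theorem}[Existence and consistency]\label{thm:mle}
Consider the normal or binary model under \eqref{eq:design} and either hypothesis of Theorem \ref{thm:stable}.
\begin{enumerate}
\item For each $\alpha\in(0,1)$ there is $C=C(D,\kappa,\alpha)$ such that, if $n\ge CL^2q(R)$, the following holds with probability at least $1-\alpha$. The log-likelihood attains its supremum over all sums of $R$ outer products. Every such sum $\sum_r\hat T_r$ with log-likelihood at least $\ell(B_0)$, and in particular every MLE, satisfies
\[
\min_\pi\max_r\|\hat T_{\pi(r)}-T_r\|\le CL\sqrt{q(R)/n}.
\]
\item Fix $D,\tau,\kappa$ and $\bar R\ge R$, and let $n\to\infty$ with $P\log n/n\to0$. Let $\ell_r$ be the supremum of $\ell$ over arrays of rank at most $r$. With probability tending to one,
\[
\mathrm{BIC}(r)=-2\ell_r+r(P-D+1)\log n
\]
has its unique minimum over $1\le r\le\bar R$ at $r=R$.
\end{enumerate}
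\end{theorem}

\noindent\textit{Remark 3:} Under (K) with $D$ fixed, the required sample size is linear in $P$ and polynomial in $R$ and $1/\tau$. Part 1 also covers the iterates of block relaxation, or of any ascent method, from the moment their likelihood reaches that of the truth.

\smallskip
\noindent\textit{Remark 4:} The asymptotic normality theorem of Zhou et al.\ (2013) assumes that the estimate is consistent and that the information is nonsingular. Suppose the side lengths are fixed and $B_0$ admits their normalization of the factors. Then Theorem \ref{thm:mle} supplies the first assumption. Part 3 of Corollary \ref{cor:nodeg}, together with \eqref{eq:design}, supplies the second.

\section{Discussion}

The rank conditions used to certify uniqueness turn out to certify that the estimation problem is well posed. Near a true array that satisfies them, components cannot diverge, the likelihood has a maximizer, and accuracy for the array passes to each component. Proposition \ref{prop:example} shows that this is a property of the rank conditions and not of uniqueness in general.

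Three limits should be noted. First, for $D\ge4$ Lovitz and Petrov also allow more than three groups of modes. We have not proved the splitting inequality in that generality. Kruskal's condition is unaffected, and is covered in every order. Second, the constant under (LP) grows quickly with $R$, and we have not optimized it. Third, Theorem \ref{thm:mle} treats only the normal and binary models, and it does not say that an algorithm will find a fit of high likelihood. Theorem \ref{thm:stable} is deterministic, however, and applies to any rank-$R$ estimate that is accurate as an array.

\appendix
\section*{Appendix}

We use the following fact several times. If $u$ is uniform on $[-1,1]^N$ and $a\ne0$, then conditioning on all coordinates but one gives
\begin{equation}\label{eq:anti}
\Pr(|a\tr u|\le t\|a\|_\infty)\le t .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:split}}

We construct a nonconstant vector $h\in\RR^N$ and a norm on $\RR^N$ in which entrywise multiplication by $h$ is bounded. The indicator of $S$ will be a polynomial in $h$. Differentiating a kernel vector is a device familiar from spaces of singular matrices (Flanders, 1962). Obtaining a splitting from a stabilizing algebra is the mechanism of Kneser's theorem for codes (Mirandola and Z\'emor, 2015). The added ingredient is Step 2, which bounds derivatives independently of the weights.

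We may assume that all the vectors lie in $\RR^N$. Write $Z_S=\sum_{s\in S}Z_s$, and let $Z$ be the full sum. If some nonempty proper subsum vanishes, there is nothing to prove. Otherwise rescale so that the smallest such subsum has norm one. In particular, all $\omega_s\ge1$. Take any $\varepsilon>\|Z\|$. It suffices to show that $\varepsilon\ge(N/\tau)^{-cN}$.

In this proof $x\lesssim y$ means $x\le(N/\tau)^cy$, and $*$ is the entrywise product. Put $\eta=2\sqrt N\varepsilon/\tau$. We may assume that $\eta$ is smaller than any prescribed fixed power of $\tau/N$, since otherwise we are done.

\medskip\noindent\textit{Step 1: an approximate kernel.}
Let $d_j=\rk(A_j)$. For $j=1,2$, let $E_j$ be spanned by the leading $d_j$ left singular vectors of $A_j$, so that $\|A_j\tr x\|\ge\tau\|x\|$ on $E_j$. Define
\[
E=\{(x,y)\in E_1\times E_2:\ a_1\tr x=0\},\qquad \dim E\ge d_1+d_2-1>N-d_3 .
\]
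For $(u,v)\in[-1,1]^{2N}$ put $l_s=a_s\tr u$ and $m_s=b_s\tr v$, so that $|l_s|,|m_s|\le\sqrt N$. Define a linear map $M:\RR^{2N}\to\RR^N$, depending on $(u,v)$, by
\[
\{M(x,y)\}_s=\omega_s(m_s\,a_s\tr x+l_s\,b_s\tr y).
\]
Then $A_3M(x,y)=Z(x,v,\cdot)+Z(u,y,\cdot)$, and therefore
\begin{equation}\label{eq:AM}
\|A_3M\|_\op\le\tau\eta .
\end{equation}
Since $\dim E>N-d_3$, some unit vector $\xi_0\in E$ is mapped by $M$ into the span of the leading $d_3$ right singular vectors of $A_3$. By \eqref{eq:AM}, $\|M\xi_0\|\le\eta$.

\medskip\noindent\textit{Step 2: a choice with bounded derivatives.}
Let the columns of $Q$ be a fixed orthonormal basis of $E$, and set
\[
G(u,v)=Q\,(I+\eta^{-2}Q\tr M\tr MQ)^{-1}.
\]
Step 1 and the singular value decomposition of $MQ$ give
\[
1/2\le\|G\|_\op\le1,\qquad \|MG\|_\op\le\eta/2 .
\]
Each entry of $G$ and of $MG/\eta$ is thus bounded by one. Since $M$ is linear in $(u,v)$, each entry is also a smooth ratio of polynomials of degree at most $4N$. On a line parallel to a coordinate axis, such a function is constant or takes each value at most $4N$ times. Its total variation on $[-1,1]$ is therefore at most $8N$, whatever the weights may be.

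Now let $(u,v)$ be uniform on the cube. Each of the following events has probability at least $3/4$.
\begin{enumerate}
\item[(i)] All first partial derivatives of all entries of $G$ and $MG/\eta$ are at most $192N^4$ in absolute value. Indeed, there are at most $12N^3$ of them, each has mean absolute value at most $4N$, and Markov's inequality applies.
\item[(ii)] All $|l_s|$ and $|m_s|$ are at least $N^{-3/2}/8$. This follows from \eqref{eq:anti}.
\item[(iii)] For every nonempty proper $S$, we have $\|Z_S(u,v,\cdot)\|\ge4^{-N-3}N^{-3/2}$. Indeed, $Z_S$ has an entry of absolute value at least $N^{-3/2}$. Apply \eqref{eq:anti} with $t=2^{-N-3}$, first in $v$ and then in $u$, and sum over $S$.
\end{enumerate}
Fix a point at which all three hold. Choose a column $\xi=(x,y)$ of $G$ whose norm at that point is at least $1/(2\sqrt{2N})$. We regard this column as a function of $(u,v)$ near the point, and evaluate all bounds at the point itself. Define
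\[
h_s=a_s\tr x/l_s,\qquad g_s=b_s\tr y/m_s .
\]
Then $\|h\|_\infty\lesssim1$ and $\omega_s(h_s+g_s)=(M\xi)_s/(l_sm_s)$. By (i) and (ii), for every first partial derivative $\partial$,
\begin{equation}\label{eq:small}
\|\omega*(h+g)\|\lesssim\eta,\qquad \|\omega*\partial(h+g)\|\lesssim\eta,\qquad \|\partial\xi\|\lesssim1 .
\end{equation}

\medskip\noindent\textit{Step 3: multiplication by $h$ is bounded.}
Define $J:\RR^{2N}\to\RR^N$ by $\{J(x',y')\}_s=a_s\tr x'/l_s+b_s\tr y'/m_s$, and define a norm on $\RR^N$ by
\[
|z|_*=\inf_{\zeta\in\RR^{2N}}\bigl\{\|\zeta\|+\eta^{-1}\|\omega*(z-J\zeta)\|\bigr\}.
\]
Differentiating $h+g=J\xi$ gives
\[
\partial_{u_i}(h+g)=J\partial_{u_i}\xi-h*J(e_i,0),\qquad
\partial_{v_i}(h+g)=J\partial_{v_i}\xi-g*J(0,e_i).
\]
By \eqref{eq:small}, $|h*J(e_i,0)|_*\lesssim1$ and $|g*J(0,e_i)|_*\lesssim1$. Taking $\zeta=0$ and using \eqref{eq:small} again, we also have $|(h+g)*J(0,e_i)|_*\lesssim1$. Hence $|h*J\zeta|_*\lesssim\|\zeta\|$ for all $\zeta$. For any $z$ and $\zeta$,
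\[
|h*z|_*\le|h*J\zeta|_*+\eta^{-1}\|h\|_\infty\|\omega*(z-J\zeta)\| .
\]
Taking the infimum over $\zeta$, and noting that $\one=J(u,0)$, we obtain
\begin{equation}\label{eq:mult}
|h*z|_*\lesssim|z|_*\quad\text{for all } z,\qquad |\one|_*\le\sqrt N .
\end{equation}

\medskip\noindent\textit{Step 4: an indicator of moderate norm.}
Since $\xi\in E$, we have $h_1=0$ and
\[
\tau\|x\|\le\sqrt N\|h\|,\qquad \tau\|y\|\le\sqrt N\|g\|\le\sqrt N(\|h\|+\|h+g\|).
\]
Here $\|h+g\|\lesssim\eta$, because all $\omega_s\ge1$. As $\|\xi\|\gtrsim1$ and $\eta$ is small, it follows that $\|h\|_\infty\gtrsim1$. Choose $\rho\in(0,\|h\|_\infty)$ at distance at least $\gamma=\|h\|_\infty/(2N)$ from every $|h_s|$. The set $S=\{s:|h_s|<\rho\}$ is nonempty and proper.

For $t\in\{h_1,\dots,h_N\}$ and complex $\lambda$ with $|\lambda|=\rho$, Newton's interpolation formula reads
\[
\frac1{\lambda-t}=\sum_{j=1}^N\frac{\prod_{s<j}(t-h_s)}{\prod_{s\le j}(\lambda-h_s)} .
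\]
Integrating around the circle expresses the indicator of $S$ as
\[
\one_S=\sum_{j=1}^N\nu_j\prod_{s<j}(h-h_s\one),\qquad \nu_j\in\RR,\quad |\nu_j|\le\rho\gamma^{-j},
\]
where the products are entrywise. By \eqref{eq:mult}, $|\one_S|_*\le(N/\tau)^{cN}$.

\medskip\noindent\textit{Step 5: conclusion.}
Let $\Phi(z)=\sum_sz_s\omega_sl_sm_sc_s$. Then $\Phi(J\zeta)=A_3M\zeta$ and $\|\Phi(z)\|\le N^{3/2}\|\omega*z\|$. Together with \eqref{eq:AM}, these give $\|\Phi(z)\|\le N^{3/2}\eta|z|_*$. Since $\Phi(\one_S)=Z_S(u,v,\cdot)$, event (iii) yields
\[
4^{-N-3}N^{-3/2}\le N^{3/2}\eta\,(N/\tau)^{cN}.
\]
This is the required lower bound on $\varepsilon$. \qed

\subsection*{Proof of Corollary \ref{cor:group}}

We may assume $H\ne0$. Adjoin to the group the negatives of the terms in a shortest decomposition of $H$. This gives $N=m+\mathrm{rank}(H)$ terms whose sum tends to zero. For a fixed small $\tau$, their factor matrices have $\rk$ at least $r_1,r_2,r_3$. Suppose $r_1+r_2+r_3\ge N+2$. By Theorem \ref{thm:split}, along a subsequence the terms divide into two fixed nonempty sets whose sums both tend to zero. One set must contain the whole diverging group. The other is then a vanishing subsum of a shortest decomposition, which is impossible.

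For equality, let $v(t)=(1,t,\dots,t^{m-1})\tr$, and let $H$ be the coefficient of $t^{m-1}$ in $v(t)\circ v(t)\circ v(t)$. Then $r_1=r_2=r_3=m$. The array $H$ encodes multiplication of polynomials modulo $t^m$, so interpolation gives $\mathrm{rank}(H)\le2m-1$. It is the limit of the divided differences
\[
\varepsilon^{1-m}\sum_{s=1}^m\gamma_s\,v(s\varepsilon)\circ v(s\varepsilon)\circ v(s\varepsilon),\qquad \gamma_s=\prod_{s'\ne s}(s-s')^{-1}.
\]
For a nonempty proper $S$, the Vandermonde determinant shows that $\sum_{s\in S}\gamma_ss^j\ne0$ for some $j\le m-2$. The corresponding subsum therefore diverges. \qed

\subsection*{Proof of Theorem \ref{thm:stable}(a)}

We follow the passage from splitting to uniqueness in Lovitz and Petrov (2023). Start with one block containing all the terms $T_r$ and $-T'_s$. Suppose a block has true terms indexed by $I$ and fitted terms indexed by $I'$, with $|I|\ge2$ and $|I'|\le|I|$. Group the modes as (LP) prescribes for $I$. The three values of $\rk$ for the block sum to at least $2|I|+2\ge|I|+|I'|+2$. By Theorem \ref{thm:split}, the block divides into two nonempty blocks, and the norm of each new sum is at most $\Gamma=1+(2R/\tau)^{cR}$ times that of the old one.

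Repeat as long as possible. There are fewer than $2R$ divisions, so every final block has a sum of norm at most $\Gamma^{2R}\delta$. With $L$ as stated, this is at most $L\delta$ and less than $\tau$. Hence no final block consists of one true term alone. Every final block therefore has $|I'|>|I|$ or $|I'|=|I|=1$. Since there are $R$ terms of each kind, all the blocks are pairs. \qed

\subsection*{Proof of Theorem \ref{thm:stable}(b)}

The proof projects away fitted components until a matrix pencil argument applies. Reduction by projections was used for the exact theorem by Rhodes (2010). We need two lemmas.

\begin{lemma}\label{lem:sylvester}
Let $A_1,A_2$ have $m$ columns, with $k_{\tau_i}(A_i)\ge k_i$. Let $|\mu|_{(j)}$ be the $j$-th largest absolute entry of $\mu\in\RR^m$. For $1\le j\le k_1+k_2-m$,
\[
\sigma_j\{A_1\diag(\mu)A_2\tr\}\ge\tau_1\tau_2|\mu|_{(j)} .
\]
\end{lemma}

\begin{proof}
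Let $S$ index the $j$ largest absolute entries. Divide the other indices into $S_1,S_2$ with $|S_i|\le k_i-j$. Let $\Pi_i$ be the orthogonal projection whose kernel is spanned by the columns of $A_i$ in $S_i$. Then $\sigma_j(\Pi_iA_{i,S})\ge\tau_i$, and
\[
\Pi_1A_1\diag(\mu)A_2\tr\Pi_2=(\Pi_1A_{1,S})\,\diag(\mu_S)\,(\Pi_2A_{2,S})\tr. \qedhere
\]
\end{proof}

Take $j=1$ and apply the lemma to subsets of columns. If $A_1,A_2$ have $R$ unit columns, we obtain the following known bound (Sidiropoulos and Bro, 2000; Bhaskara et al., 2014):
\begin{equation}\label{eq:kr}
k_{\tau_1\tau_2/\sqrt R}(A_1\odot A_2)\ge\min(R,\ k_1+k_2-1).
\end{equation}

The second lemma is a standard perturbation bound for the pencil method; compare Leurgans, Ross and Abel (1993) and Evert and De Lathauwer (2022).

\begin{lemma}\label{lem:pencil}
Let $m\ge2$, $0<\theta\le1$, and $F=\sum_{r=1}^mf_r\circ b_r\circ c_r$. Suppose $V=[b_r]$ and $W=[c_r]$ have unit columns and $\sigma_m\ge\theta$. Suppose also that $\|f_r\|\le1/\theta$ and $\sigma_2([f_r,f_t])\ge\theta$ for $r\ne t$. If $F'=\sum_{r=1}^mf_r'\circ b_r'\circ c_r'$ and $\|F'-F\|\le\varepsilon\le(m/\theta)^{-c}$, then after relabeling and rescaling,
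\[
\|b_r'-b_r\|+\|c_r'-c_r\|\le(m/\theta)^c\varepsilon\quad\text{for all } r .
\]
\end{lemma}

\begin{proof}
Here $O(\varepsilon)$ hides a fixed power of $m/\theta$. Apply \eqref{eq:anti} in the span of the $f_r$ to find a unit vector $x_0$ with all $|f_r\tr x_0|\ge(m/\theta)^{-c}$. The vectors $f_r/(f_r\tr x_0)$ are at least $\theta^2$ apart. A second application gives a unit vector $x_1$ for which the ratios $\rho_r=f_r\tr x_1/f_r\tr x_0$ are at least $(m/\theta)^{-c}$ apart.

Let $V'=[b_r']$, $W'=[c_r']$, $\tilde V=V^+V'$ and $\tilde W=W^+W'$, where $+$ denotes the pseudoinverse. For $i=0,1$,
\[
H_i:=V^+F'(x_i,\cdot,\cdot)(W^+)\tr=\tilde V\diag(x_i\tr f_r')\tilde W\tr=\diag(x_i\tr f_r)+O(\varepsilon).
\]
So $H_0$ and its three square factors are invertible. With $\rho_r'=x_1\tr f_r'/x_0\tr f_r'$, both
\[
H_1H_0^{-1}=\tilde V\diag(\rho')\tilde V^{-1}\quad\text{and}\quad H_1\tr(H_0\tr)^{-1}=\tilde W\diag(\rho')\tilde W^{-1}
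\]
equal $\diag(\rho)+O(\varepsilon)$. By Gershgorin's theorem we may relabel so that $\rho_r'=\rho_r+O(\varepsilon)$. The eigenvector equations and the separation of the $\rho_r$ then show that $V^+b_r'$ and $W^+c_r'$ are nonzero multiples of $e_r+O(\varepsilon)$. Finally,
\[
V'\tilde V^{-1}=F'(x_0,\cdot,\cdot)(W^+)\tr H_0^{-1}=V+O(\varepsilon).
\]
Thus $b_r'=\{V+O(\varepsilon)\}V^+b_r'$ is a multiple of $b_r+O(\varepsilon)$. The same argument applies to $c_r'$.
\end{proof}

\noindent\textit{Reduction to $D=3$.}
Condition (K) says that $\sum_d(k_d-1)\ge2R-1$, where $k_d=k_\tau(B_d)$. While there are at least four modes, merge the two with the smallest values $k\le k'$. By \eqref{eq:kr}, we may assign the merged mode the value $\min(R,k+k'-1)$. If $k+k'-1\le R$, the sum is unchanged. Otherwise $k'-1\ge R/2$, and the merged mode and two others already contribute at least $(R-1)+R$. We arrive at a three-way array satisfying (K) with $(\tau/\sqrt R)^D$ in place of $\tau$. It remains to prove the theorem for $D=3$ with $L=(2R/\tau)^c$.

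Write $T_r=\lambda_ra_r\circ b_r\circ c_r$ and $T_s'=a_s'\circ b_s'\circ c_s'$, and order the modes so that $k_1\ge k_2\ge k_3=k$. From now on $O(\delta)$ and $\lesssim$ hide a fixed power of $2R/\tau$, and $\delta$ is smaller than a suitable fixed power of $\tau/(2R)$. Since $k_1,k_2\le R$, we have $k\ge2$.

Suppose first that $k\ge3$, and put $w=R-k+1$. Then
\[
w+1\le k_1+k_2-R\le k_2,\qquad w+2\le k_1 .
\]
For the last inequality, note that $k_1-w\ge R+1-k_2$, which suffices when $k_2<R$. When $k_2=R$, we have $k_1-w=k-1\ge2$.

\medskip\noindent\textit{Step 1: removing $w$ fitted terms removes $w$ true terms.}
Fix any set $I'$ of $k-1$ fitted indices. Let $\Pi$ be the orthogonal projection whose kernel is spanned by the $a_s'$, $s\notin I'$. This kernel has dimension at most $w$.

For $\mu\in\RR^R$ let $H=\sum_r\mu_ra_rb_r\tr$. Lemma \ref{lem:sylvester} gives
\[
\tau^2|\mu|_{(w+1)}\le\sigma_{w+1}(H)\le\|\Pi H\| .
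\]
Hence the $w$ terms of $\Pi H$ with the largest $|\mu_r|$ have a sum of norm $\lesssim\|\Pi H\|$. Their vectors $b_r$ form a matrix with $\sigma_w\ge\tau$, so each of these terms separately has norm $\lesssim\|\Pi H\|$. Thus
\begin{equation}\label{eq:each}
\max_r|\mu_r|\,\|\Pi a_r\|\lesssim\Bigl\|\sum_r\mu_r\,\Pi a_rb_r\tr\Bigr\|\qquad\text{for all }\mu .
\end{equation}
Consider the $k$ indices with the largest $\|\Pi a_r\|$. In the span of their vectors $c_r$, choose a unit vector $x$ orthogonal to the $k-1$ vectors $c_s'$, $s\in I'$. One of these $k$ indices has $|c_r\tr x|\ge\tau/\sqrt k$. Applying $\Pi$ in the first mode and contracting with $x$ in the third annihilates every fitted term. So \eqref{eq:each}, with $\mu_r=\lambda_rc_r\tr x$, shows that the $k$-th largest $\|\Pi a_r\|$ is $O(\delta)$. In other words, $\|\Pi a_r\|=O(\delta)$ on a set $S$ of $w$ true indices.

\medskip\noindent\textit{Step 2: matching the remaining terms.}
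Let $I$ be the complement of $S$. Then $|I|=k-1$ and
\[
\sum_{s\in I'}\Pi a_s'\circ b_s'\circ c_s'=\sum_{r\in I}\lambda_r\,\Pi a_r\circ b_r\circ c_r+O(\delta).
\]
For distinct $r,t\in I$, the $w+2$ true first-mode vectors indexed by $S\cup\{r,t\}$ form a matrix with $\sigma_{w+2}\ge\tau$. Applying $\Pi$ changes it by a matrix of rank at most $w$, so the result has $\sigma_2\ge\tau$. Its columns in $S$ are $O(\delta)$, and so $\sigma_2([\Pi a_r,\Pi a_t])\ge\tau/2$.

Lemma \ref{lem:pencil}, with $\theta=\tau^2/2$, now matches $I'$ bijectively with $I$, so that the second and third factors agree in direction up to $O(\delta)$. Distinct true vectors satisfy $\|b_r\pm b_t\|\ge\tau$. The partner of a fitted index therefore does not depend on the choice of $I'$. Any two fitted indices lie in a common $I'$, so they have different partners. After relabeling and rescaling, $b_r'=b_r+O(\delta)$ and $c_r'=c_r+O(\delta)$ for all $r$.

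\medskip\noindent\textit{Step 3: the last mode.}
Let $K=[c_r\otimes b_r]$ and $K'=[c_r'\otimes b_r']=K+O(\delta)$. Since $k_2+k_3\ge R+2$, \eqref{eq:kr} gives $\sigma_R(K)\ge\tau^2/\sqrt R$, and $\sigma_R(K')$ is at least half of this bound. Comparing mode-one matricizations gives
\[
([a_r']-[\lambda_ra_r])\,(K')\tr=O(\delta).
\]
Hence $a_r'=\lambda_ra_r+O(\delta)$, and $T_r'=T_r+O(\delta)$.

Finally, suppose $k=2$. Then $k_1=k_2=R$, and Lemma \ref{lem:pencil} applies to the whole array with $f_r=\lambda_rc_r$. Step 3, with the modes interchanged, completes the proof. \qed

\subsection*{Proof of Corollary \ref{cor:nodeg}}

For part 1, take $T_R'=0$ in Theorem \ref{thm:stable}. Either $\delta>1/L$ or $\tau\le L\delta$.

For part 2, the components of any sequence in the stated set are bounded. They converge along a subsequence, and their limits have rank at most one. This proves compactness. If $\|H-B_0\|\le1/(2L)$, every approximation to $H$ of rank at most $R$ that is at least as good as $B_0$ lies in this compact set.

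For part 3, let $T_r(t)$ be smooth curves of rank-one arrays through the $T_r$ whose derivatives at $t=0$ sum to zero. Then $\delta=o(t)$. The $T_r$ are distinct by part 1, so for small $t$ the permutation in Theorem \ref{thm:stable} is the identity. Thus $T_r(t)-T_r=o(t)$, and every derivative is zero. \qed

\subsection*{Proof of Theorem \ref{thm:mle}}

We first bound the likelihood by the small-ball method (Mendelson, 2015). Let $\bar R\ge R$ and $q=q(\bar R)$. We claim that there are $C_1=C_1(D,\kappa,\alpha)$ and $c_1=c_1(\kappa)>0$ such that, if $n\ge C_1q$, then with probability at least $1-\alpha$,
\begin{equation}\label{eq:lik}
\ell(B)-\ell(B_0)\le C_1\sqrt{nq}\;t-c_1n\min(t,t^2),\qquad t=\|B-B_0\|,
\end{equation}
for all $B$ of rank at most $\bar R$.

Let $\mathcal K$ be the set of arrays of norm one and rank at most $2\bar R$. All their matricizations have rank at most $2\bar R$. By the covering bound for such arrays (Rauhut, Schneider and Stojanac, 2017), $\mathcal K$ can be covered by $\{3(D+1)/\varepsilon\}^q$ balls of radius $\varepsilon\le1$.

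Put $\eta_i=\langle B_0,X_i\rangle$ and $\xi_i=Y_i-\psi'(\eta_i)$. For $B=B_0+t\Delta$ with $\Delta\in\mathcal K$, write $z_i=\langle\Delta,X_i\rangle$. Then
\[
\ell(B)-\ell(B_0)=t\sum_i\xi_iz_i-\sum_i\bigl\{\psi(\eta_i+tz_i)-\psi(\eta_i)-\psi'(\eta_i)tz_i\bigr\}.
\]
The first sum is a centered sub-Gaussian process in $\Delta$. In the binary model this holds because $|\xi_i|\le1$. In the normal model it holds conditionally on the $|\xi_i|$, with scale proportional to $\|\xi\|$. In both cases Dudley's inequality (Vershynin, 2018) gives $E\sup_{\mathcal K}|\sum_i\xi_iz_i|\le C\sqrt{nq}$.

For the second sum, \eqref{eq:design} and the Paley--Zygmund inequality give constants $a,H,p_*>0$, depending only on $\kappa$, such that
\[
\Pr(|z_i|\ge2a,\ |\eta_i|\le H)\ge p_*\qquad\text{for all }\Delta\in\mathcal K .
\]
Let $f(z)=\min\{1,(|z|/a-1)_+\}$. Symmetrization, contraction and Dudley's inequality bound the expected supremum over $\mathcal K$ of the deviation of $\sum_if(z_i)1\{|\eta_i|\le H\}$ from its mean by $C\sqrt{nq}$. So, with probability at least $1-\alpha/2$, every $\Delta\in\mathcal K$ has at least $p_*n/2$ indices with $|z_i|\ge a$ and $|\eta_i|\le H$.

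The function $\psi$ is convex, and $\psi''$ is bounded away from zero on $[-H-1,H+1]$. Each of these indices therefore contributes at least a constant multiple of $\min(t,t^2)$ to the second sum, and all other contributions are nonnegative. Markov's inequality for the first sum now gives \eqref{eq:lik}.

For part 1, take $\bar R=R$. If $n\ge CL^2q$ with $C$ large, \eqref{eq:lik} shows that $\ell(B)\ge\ell(B_0)$ implies
\[
\|B-B_0\|\le(C_1/c_1)\sqrt{q/n}\le1/L .
\]
By Corollary \ref{cor:nodeg}, the arrays of rank at most $R$ with $\ell(B)\ge\ell(B_0)$ form a nonempty compact set, so the supremum is attained. Theorem \ref{thm:stable} gives the bound on the components.

For part 2, note that $\ell_R\ge\ell(B_0)$ and $q=O(P)$, and work on the event \eqref{eq:lik}. If $r<R$, Corollary \ref{cor:nodeg} gives $t\ge\tau/L$ for every array of rank at most $r$. Then $\ell_R-\ell_r$ is eventually at least a constant multiple of $n$, while the penalties differ by $O(P\log n)=o(n)$. If $r>R$, maximizing the right side of \eqref{eq:lik} over $t$ gives $\ell_r-\ell_R=O(P)$, while the penalty increases by at least $(P-D+1)\log n\ge(P/D)\log n$. Since $\alpha$ is arbitrary, the result follows. \qed

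\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Alder, A. and Strassen, V. (1981). On the algorithmic complexity of associative algebras. \emph{Theoretical Computer Science} 15, 201--211.
\item Bhaskara, A., Charikar, M. and Vijayaraghavan, A. (2014). Uniqueness of tensor decompositions with applications to polynomial identifiability. \emph{Conference on Learning Theory}. arXiv:1304.8087.
\item Blomenhofer, A. T. and Lovitz, B. (2026). Border rank = rank for Kruskal tensors and a Kruskal's theorem for skew decompositions. arXiv:2608.21562.
\item Derksen, H. (2013). Kruskal's uniqueness inequality is sharp. \emph{Linear Algebra and its Applications} 438, 708--712.
\item de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM Journal on Matrix Analysis and Applications} 30, 1084--1127.
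\item Evert, E. and De Lathauwer, L. (2022). Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor. \emph{SIAM Journal on Matrix Analysis and Applications} 43. arXiv:2112.08283.
\item Flanders, H. (1962). On spaces of linear transformations with bounded rank. \emph{Journal of the London Mathematical Society} 37, 10--16.
\item Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications} 18, 95--138.
\item Kruskal, J. B., Harshman, R. A. and Lundy, M. E. (1989). How 3-MFA data can cause degenerate PARAFAC solutions, among other relationships. In \emph{Multiway Data Analysis}. North-Holland.
\item Leurgans, S. E., Ross, R. T. and Abel, R. B. (1993). A decomposition for three-way arrays. \emph{SIAM Journal on Matrix Analysis and Applications} 14, 1064--1083.
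\item Lovitz, B. and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum of Mathematics, Sigma} 11. arXiv:2103.15633.
\item Mendelson, S. (2015). Learning without concentration. \emph{Journal of the ACM} 62.
\item Mirandola, D. and Z\'emor, G. (2015). Critical pairs for the product Singleton bound. \emph{IEEE Transactions on Information Theory} 61, 4928--4937.
\item Rauhut, H., Schneider, R. and Stojanac, \v Z. (2017). Low rank tensor recovery via iterative hard thresholding. \emph{Linear Algebra and its Applications} 523, 220--262.
\item Rhodes, J. A. (2010). A concise proof of Kruskal's theorem on tensor decomposition. \emph{Linear Algebra and its Applications} 432, 1818--1824.
\item Sidiropoulos, N. D. and Bro, R. (2000). On the uniqueness of multilinear decomposition of $N$-way arrays. \emph{Journal of Chemometrics} 14, 229--239.
\item Sivan, S. (2026). Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz--Petrov generalization. arXiv:2609.13693.
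\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Zhou, H., Li, L. and Zhu, H. (2013). Tensor regression with applications in neuroimaging data analysis. \emph{Journal of the American Statistical Association} 108, 540--552. arXiv:1203.3209.
\item Zhou, Y., Wong, R. K. W. and He, K. (2020). CP degeneracy in tensor regression. arXiv:2010.13568.
\end{list}

\end{document}
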